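\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cH}{\mathcal H}
\newcommand{\cY}{\mathcal Y}
\newcommand{\dom}{\trianglelefteq}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\arsinh}{arsinh}
\setlist[enumerate]{label=\roman*)}

\title{The Number of Factors in Vectorial Martingale Optimal Transport:\\ Sharp Dimension Reduction for Any Number of Assets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
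Hiew, Lim, Pass and Cruz de Souza proved that, for two assets and supermodular payoffs, an extremal model of vectorial martingale optimal transport has a monotone first-period law, and that monotonicity fails for three assets. We determine how much dimension reduction remains for $d$ assets and $N$ periods. If $N=2$, then for every $d$ some optimal first-period law satisfies a geometric condition which forces it to be singular, and which is exactly monotonicity when $d=2$. For smooth payoffs with positive mixed derivatives and absolutely continuous terminal marginals, every optimal first-period law is carried by countably many Lipschitz hypersurfaces. Neither result needs irreducibility, and the dimension $d-1$ is sharp. If $d\ge3$ and $N\ge3$, there is no reduction: for one fixed smooth supermodular payoff, every compactly supported law is an optimal first-period law, and the assets can be independent at the first period in every extremal model.
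\end{abstract}

\section{Introduction}

Let $d,N\ge2$ be integers and write $[n]=\{1,\dots,n\}$. For $t\in[N]$ and $i\in[d]$, fix probability measures $\mu_{t,i}$ on $\R$ with finite first moments, increasing in $t$ in the convex order. Let ${\rm VMT}(\vec\mu)$ be the set of laws $\pi$ of $\R^d$-valued martingales $(X_1,\dots,X_N)$ with $\Law(X_{t,i})=\mu_{t,i}$, and put $\pi^t=\Law(X_t)$. The vectorial martingale optimal transport problem is
\begin{equation}\label{VMOT}
\text{maximize}\quad \E_\pi[c(X_1,\dots,X_N)]\quad\text{over}\quad\pi\in{\rm VMT}(\vec\mu),
\end{equation}
and its solutions are called VMOTs. When only two periods are involved, we also write $(X,Y)$ for the martingale, $X_i,Y_i$ for its coordinates, and $\mu_i,\nu_i$ for their laws. Our standing hypothesis is the following.
\begin{itemize}
\item[(H)] $c(x_1,\dots,x_N)=\sum_tc_t(x_t)$, where each $c_t:\R^d\to\R$ is supermodular and upper semicontinuous, and $|c_t(x)|\le\sum_iv_{t,i}(x_i)$ for some continuous $0\le v_{t,i}\in L^1(\mu_{t,i})$.
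\end{itemize}
The set ${\rm VMT}(\vec\mu)$ is weakly compact, and under (H) the objective is upper semicontinuous on it. The VMOTs therefore form a nonempty compact set.

In finance, $X_{t,i}$ is the price of asset $i$ at the $t$-th maturity, and vanilla options determine its law. The value of \eqref{VMOT} is the largest price of the claim $c$ consistent with these options; see \cite{BHP} for one asset and \cite{Lim,EGLO} for several. The joint law $\pi^1$ is an unknown of the problem. Lim \cite[preprint of March 2017, end of Section 2]{Lim} asked which data force the optimal joint laws onto small sets, and which onto large ones.

The closest earlier result is the main theorem of Hiew, Lim, Pass and Cruz de Souza \cite[Theorem 2.3]{HLPS}. It assumes (H), $d=2$, irreducible marginals and finite second moments at the first period. It states that $\pi^1$ is the monotone coupling for some VMOT, and for every VMOT if $c_1$ is strictly supermodular. The same paper gives a two-period example with $d=3$ in which no optimal $\pi^1$ is monotone. For general $d$, monotonicity is known for covariance payoffs and special marginals, such as Gaussian ones \cite{EGLO}.

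We show that the two-asset theorem is the case $d=2$ of a statement which saves one dimension out of $d$, and that this statement holds exactly when $\min(d,N)=2$. In particular, among smooth payoffs with positive mixed derivatives and marginals that are absolutely continuous after the first period, the largest possible Hausdorff dimension of an optimal $\pi^1$ is
\[
d-1\quad\text{if }\min(d,N)=2,\qquad\qquad d\quad\text{if }\min(d,N)\ge3 .
\]

Section \ref{sec:main} states the main theorem and its sharpness, and discusses the ideas behind them. Section \ref{sec:proof} proves the main theorem. Section \ref{sec:ex} constructs the extremal examples. Two elementary facts are proved in the appendices.

\section{Main Theorem and Sharpness}\label{sec:main}

We use the coordinatewise order on $\R^d$, with minimum $\wedge$ and maximum $\vee$, and $a<b$ means $a_i<b_i$ for all $i$. The standard basis is $e_1,\dots,e_d$. A function $f$ is \emph{supermodular} if $f(a\wedge b)+f(a\vee b)\ge f(a)+f(b)$, \emph{strictly} so if the inequality is strict for incomparable $a,b$, and \emph{submodular} if the reverse inequality holds. A set is \emph{monotone} if any two of its points are comparable, and a measure is monotone if it is concentrated on such a set. A pair $(\mu,\nu)$ in convex order is \emph{irreducible} if $\{s:\int|y-s|\,d(\nu-\mu)(y)>0\}$ is an interval of full $\mu$-measure. The marginals $\vec\mu$ are irreducible if all pairs $(\mu_{t,i},\mu_{t+1,i})$ are.

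\begin{definition}
For $a<b$ in $\R^d$, let $a^i$ and $b^i$ be the points obtained by swapping the $i$-th coordinates:
\[
a^i=a+(b_i-a_i)e_i,\qquad b^i=b-(b_i-a_i)e_i .
\]
The set $\{a^i,b^i:i\in[d]\}$ is an \emph{antiprism}. A set is \emph{weakly monotone} if it contains no antiprism. A probability measure is weakly monotone if it is concentrated on a weakly monotone Borel set.
\end{definition}

For $d=2$ an antiprism is just a pair of incomparable points, so weakly monotone means monotone. For $d=3$ it consists of the six vertices of a box other than the lowest and the highest. The next fact is proved in Appendix \ref{app:box}.

\begin{proposition}\label{box}
A weakly monotone Borel set is null for every product of $d$ atomless probability measures on $\R$. In particular, it is Lebesgue null.
\end{proposition}

We write $\dim\gamma$ for the infimum of the Hausdorff dimensions of Borel sets of full $\gamma$-measure. A \emph{Lipschitz hypersurface} is a rotated graph of a Lipschitz function $\R^{d-1}\to\R$. A function $f$ is \emph{locally semiconvex} if on each compact box $f+\lambda|\cdot|^2$ is convex for some $\lambda$. All $C^2$ functions and all convex functions, such as basket calls and puts, have this property.

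\subsection{Main Theorem}

\begin{theorem}\label{main}
Assume {\rm(H)} and $\min(d,N)=2$.
\begin{enumerate}
\item There is a VMOT $\pi$ such that $\pi^1$ is weakly monotone.
\item If $c_1$ is strictly supermodular, then $\pi^1$ is weakly monotone for every VMOT $\pi$.
\end{enumerate}
Now let $N=2$, let $d\ge2$ be arbitrary, and assume in addition:
\begin{itemize}
\item[{\rm(R)}] $c_1$ is $C^2$ with $\partial_i\partial_jc_1>0$ for $i\ne j$, $c_2$ is locally semiconvex, and $\nu_1,\dots,\nu_d$ are absolutely continuous.
\end{itemize}
Then every VMOT $\pi=\Law(X,Y)$ has the following properties.
\begin{enumerate}[start=3]
\item $\pi^1$ is concentrated on countably many Lipschitz hypersurfaces. In particular, $\dim\pi^1\le d-1$.
\item If the marginals are irreducible and the $\mu_i$ are atomless, then for every $j\in[d]$ there is a Borel map $T_j:\R^{d-1}\to\R$ with $X_j=T_j\big((X_i)_{i\neq j}\big)$ almost surely.
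\end{enumerate}
\end{theorem}

For $d=2$, parts i) and ii) give \cite[Theorem 2.3]{HLPS} without its irreducibility and second moment assumptions, and the conclusions of iii) and iv) follow from ii) for every $N$. The main content of Theorem \ref{main} is the case $d\ge3$.

\begin{remark}
Part iv) says that in an extremal two-period model any $d-1$ first-period prices determine the remaining one. For $d=2$ this is the single-factor structure of \cite{HLPS}. For $d\ge3$ we have no explicit formula for $T_j$. We also do not know whether iii) survives for singular $\nu_i$. In that case ii) and Proposition \ref{box} still show that $\pi^1$ is singular.
\end{remark}

\subsection{Sharpness}

\begin{theorem}\label{sharp}
Let $d\ge3$. Put $\cH=\{x\in\R^d:x_1+\dots+x_{d-1}=3x_d\}$ if $N=2$, and $\cH=\R^d$ if $N\ge3$. There are smooth functions $c_1,\dots,c_N$ of at most quadratic growth, with $\partial_i\partial_jc_t\ge2$ for $i\ne j$, such that the following holds for $c=\sum_tc_t(x_t)$.
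\begin{enumerate}
\item For every compactly supported probability measure $\gamma$ on $\cH$, there are compactly supported irreducible marginals, absolutely continuous for $t\ge2$, and a VMOT $\pi$ with $\pi^1=\gamma$.
\item In i) one can choose $\gamma$ and the marginals so that \emph{every} VMOT satisfies $\pi^1=\gamma$, the $\mu_{1,i}$ are atomless, and $\dim\gamma=\dim\cH$. If $N\ge3$, one can moreover take $\gamma=\mu_{1,1}\otimes\dots\otimes\mu_{1,d}$.
\end{enumerate}
\end{theorem}

Thus for $N=2$ the bound $d-1$ in Theorem \ref{main} iii) cannot be lowered, even by a favourable choice of optimizer. Taking $\gamma$ uniform on a ball of $\cH$ shows that $T_j$ may need all its $d-1$ arguments. For $\min(d,N)\ge3$, the product example and Proposition \ref{box} show that all four conclusions of Theorem \ref{main} can fail for every optimizer.

\subsection{Motivation and Heuristic}

The one-period case is classical.

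\begin{theorem}[\cite{Lorentz,Carlier}]\label{classical}
Among the couplings of compactly supported probability measures on $\R$, the monotone coupling is the unique maximizer of the integral of a continuous strictly supermodular function.
\end{theorem}

The proof in \cite{HLPS} reduces to this case by showing that the convex envelope of a submodular function on $\R^2$ is submodular. That fails on $\R^3$, but the conjugate of a submodular function is supermodular in all dimensions \cite[Proposition 3.3]{HLPS}. We use a primal form of the latter fact; for related dualities between submodularity and exchange properties, see \cite{LS}. If two future scenarios start from $a^j$ and $b^j$, their minimum and maximum have means $a-z$ and $b+z$ with $z\ge0$. The overshoot $z$ can be cancelled by mixing with scenarios that start from the neighbours of $a$ and $b$ in the box. These neighbours form the antiprism. In the plane they are the two original points, which is why the argument can be iterated in time for $d=2$.

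The passage from finite rearrangements to a set of full measure follows \cite{BGMS,BJ}. Part iii) comes from a cone of forbidden directions, as do the rectifiability theorems of classical transport \cite{MPW,Pass}. Here the cone has to be extracted from dual potentials that are not smooth a priori. We regularize the terminal potentials by a Legendre-type transform, an idea used by Lim \cite{Lim} to study the conditional law of $Y$ given $X$.

\section{Rearrangement, Dual Attainment and Proof of the Main Theorem}\label{sec:proof}

\subsection{Rearrangement}

For $2\le t\le N$, let $\cK_t$ be the set of laws $\kappa$ of $\R^d$-valued martingales $(X_t,\dots,X_N)$ for which all $v_{s,i}(X_{s,i})$ are integrable. Put $\bar\kappa=\E_\kappa[X_t]$. For nonnegative linear combinations of such laws, write $\kappa\dom\kappa'$ if they have the same one-dimensional marginals and $\int c_s(x_s)\,d\kappa\le\int c_s(x_s)\,d\kappa'$ for all $s\ge t$. Consider the following property.
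\begin{itemize}
\item[(E$_t$)] For all $\kappa,\kappa'\in\cK_t$ there are $\kappa^\pm\in\cK_t$ and $z\in[0,\infty)^d$ with
\[
\kappa+\kappa'\dom\kappa^-+\kappa^+,\qquad \bar\kappa^-=\bar\kappa\wedge\bar\kappa'-z,\qquad\bar\kappa^+=\bar\kappa\vee\bar\kappa'+z .
\]
\end{itemize}
Property (E$_N$) holds for every $d$. Indeed, take independent $Y\sim\kappa$ and $Y'\sim\kappa'$, and let $\kappa^-,\kappa^+$ be the laws of $Y\wedge Y'$ and $Y\vee Y'$. Then $\kappa+\kappa'\dom\kappa^-+\kappa^+$ by supermodularity, $\bar\kappa^-\le\bar\kappa\wedge\bar\kappa'$, and the sum of the means is unchanged.

All sets and relations in this subsection are Borel. By the Jankov--von Neumann theorem, the objects whose existence is asserted can be chosen as universally measurable functions of the data. We make such choices whenever we integrate.

\begin{lemma}\label{mix}
Assume {\rm(E$_t$)}. Let $a<b$, and let $\alpha_i,\alpha_i'\in\cK_t$ have means $a^i,b^i$ for $i\in[d]$. Then there are $\alpha,\alpha'\in\cK_t$ with means $a,b$ and a probability vector $\theta$ such that
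\[
\sum_i\theta_i(\alpha_i+\alpha_i')\dom\alpha+\alpha' .
\]
If $t=N$ and $\alpha_j,\alpha_j'$ are deterministic in every coordinate other than $j$, one can take $\theta=e_j$, and the measures with $i\neq j$ need not be given.
\end{lemma}

\begin{proof}
Fix $j$ and apply (E$_t$) to $\alpha_j,\alpha_j'$. This gives $\kappa^-,\kappa^+$ with means $a-z$ and $b+z$. Put $\lambda_i=z_i/(b_i-a_i)$, $\Lambda=1+\sum_i\lambda_i$, and
\[
\alpha=\frac1\Lambda\Big(\kappa^-+\sum_i\lambda_i\alpha_i\Big),\qquad
\alpha'=\frac1\Lambda\Big(\kappa^++\sum_i\lambda_i\alpha_i'\Big),\qquad\theta=\frac{e_j+\lambda}{\Lambda}.
\]
Since $\sum_i\lambda_i(a^i-a)=z=\sum_i\lambda_i(b-b^i)$, the means of $\alpha,\alpha'$ are $a,b$. The comparison follows from $\alpha_j+\alpha_j'\dom\kappa^-+\kappa^+$. In the situation of the last sentence, the construction above for (E$_N$) gives $z_i=0$ for $i\ne j$.
\end{proof}

\begin{lemma}\label{E2}
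If $\min(d,N)=2$, then {\rm(E$_2$)} holds.
\end{lemma}

\begin{proof}
It remains to show that (E$_{t+1}$) implies (E$_t$) when $d=2$. First, (E$_{t+1}$) then holds with $z=0$. This is trivial if the two means are comparable. Otherwise they are $a^1=b^2$ and $a^2=b^1$ for some $a<b$, and we apply Lemma \ref{mix} with $\alpha_1=\alpha_2'$ and $\alpha_2=\alpha_1'$.

Now write $\kappa,\kappa'\in\cK_t$ as $\kappa=\int\delta_y\otimes\kappa_y\,\rho(dy)$ and $\kappa'=\int\delta_{y'}\otimes\kappa'_{y'}\,\rho'(dy')$, where $\kappa_y,\kappa'_{y'}\in\cK_{t+1}$ have means $y,y'$. Choose $\kappa^-_{y,y'},\kappa^+_{y,y'}\in\cK_{t+1}$ with means $y\wedge y'$ and $y\vee y'$ such that $\kappa_y+\kappa'_{y'}\dom\kappa^-_{y,y'}+\kappa^+_{y,y'}$. Then
\[
\kappa^-=\iint\delta_{y\wedge y'}\otimes\kappa^-_{y,y'}\,d\rho\,d\rho',\qquad
\kappa^+=\iint\delta_{y\vee y'}\otimes\kappa^+_{y,y'}\,d\rho\,d\rho'
\]
are martingale laws. They satisfy the requirements of (E$_t$) at time $t$ by the argument for (E$_N$), and at later times by integration.
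\end{proof}

We use the following consequence of Kellerer's duality theorem \cite[Proposition 2.1]{BGMS}. If $\gamma$ is a probability measure on $\R^d$ and $B\subseteq(\R^d)^n$ is Borel, then either $B\cap\Gamma^n=\emptyset$ for some Borel set $\Gamma$ with $\gamma(\Gamma)=1$, or $\omega(B)>0$ for some coupling $\omega$ of $n$ copies of $\gamma$.

Let $\hat c(x)=\sum_{i<j}\arctan x_i\arctan x_j$. This function is bounded, continuous and strictly supermodular.

\begin{proposition}\label{primal}
Assume {\rm(H)} and $\min(d,N)=2$, and let $\pi$ be a VMOT. Suppose that $c_1$ is strictly supermodular, or that $\pi$ maximizes $\int\hat c\,d\pi^1$ among VMOTs. Then $\pi^1$ is weakly monotone. If moreover $N=2$ and $Y_i=X_i$ almost surely for all $i\ne j$, then $\pi^1$ is concentrated on a Borel set containing no pair $\{a^j,b^j\}$ with $a<b$.
\end{proposition}

\begin{proof}
Write $\pi=\int\delta_x\otimes\kappa_x\,\pi^1(dx)$, where $\kappa_x\in\cK_2$ has mean $x$ for all $x$ in a Borel set $\Gamma_0$ of full measure. Let $B$ be the Borel set of tuples $(a^1,b^1,\dots,a^d,b^d)\in\Gamma_0^{2d}$ with $a<b$. If $\pi^1$ is not weakly monotone, some coupling $\omega$ of $2d$ copies of $\pi^1$ charges $B$. For each tuple in $B$, apply Lemma \ref{mix} to $\kappa_{a^i},\kappa_{b^i}$, and set
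\[
\tilde\pi=\pi+\frac1{2d}\int_B\Big[\delta_a\otimes\alpha+\delta_b\otimes\alpha'-\sum_i\theta_i\big(\delta_{a^i}\otimes\kappa_{a^i}+\delta_{b^i}\otimes\kappa_{b^i}\big)\Big]d\omega .
\]
The subtracted measure equals $f(x_1)\pi$ for some function $0\le f\le1$, so $\tilde\pi$ is a martingale law. It has the prescribed marginals, at later times by Lemma \ref{mix}, and at time $1$ because $\delta_a+\delta_b$ and $\delta_{a^i}+\delta_{b^i}$ have the same marginals.

For a function $u$ on $\R^d$ put $Du=u(a)+u(b)-\sum_i\theta_i(u(a^i)+u(b^i))$. Since $a^i\wedge b^i=a$ and $a^i\vee b^i=b$, we have $Du\ge0$ for supermodular $u$, and $Du>0$ for strictly supermodular $u$. Moreover
\[
\int c\,d(\tilde\pi-\pi)\ge\frac1{2d}\int_BDc_1\,d\omega\ge0,\qquad
\int\hat c\,d(\tilde\pi^1-\pi^1)=\frac1{2d}\int_BD\hat c\,d\omega>0 .
\]
Either hypothesis on $\pi$ is contradicted. For the last assertion, repeat the argument with the set of pairs $(a^j,b^j)$ in place of $B$, using the last sentence of Lemma \ref{mix}.
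\end{proof}

\subsection{Dual Attainment}

In this subsection $N=2$, and (H) and (R) are in force. We rely on the two-period case of the dual attainment theorem that is also used in \cite{HLPS}.

\begin{theorem}[{\cite{Lim}; see also \cite[Theorem 3.1]{CLS}}]\label{dual}
Let all pairs $(\mu_i,\nu_i)$ be irreducible. Let $C:\R^{2d}\to\R$ be upper semicontinuous, with $|C|$ bounded by a sum of continuous functions of single coordinates, each integrable for the corresponding marginal. Then there are Borel functions $\varphi_i:\R\to[-\infty,\infty)$, $\psi_i:\R\to(-\infty,\infty]$ and $h:\R^d\to\R^d$, with $\varphi_i$ finite $\mu_i$-a.e.\ and $\psi_i$ finite $\nu_i$-a.e., such that
\[
C(x,y)+\sum_i\varphi_i(x_i)+h(x)\cdot(y-x)\le\sum_i\psi_i(y_i)\qquad\text{for all }x,y,
\]
with equality almost surely under every VMOT for $C$.
\end{theorem}

We shall apply it to pieces of an optimizer, using the next criterion.

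\begin{lemma}\label{irr}
Let $(X,Y)$ be a martingale and $J$ a bounded interval with $X_i\in J$ almost surely. If $\mathbb P(Y_i<\inf J\mid X)$ and $\mathbb P(Y_i>\sup J\mid X)$ are almost surely positive, then $(\Law X_i,\Law Y_i)$ is irreducible.
\end{lemma}

\begin{proof}
We have $\E|Y_i-s|>\E|X_i-s|$ exactly when, with positive probability, the conditional law of $Y_i$ given $X$ charges both $(-\infty,s)$ and $(s,\infty)$. The set of such $s$ contains $J$, and with each $s$ it contains all points between $s$ and $J$.
\end{proof}

Let $A\subseteq[d]$ and $F=[d]\setminus A$, and split vectors as $x=(x_A,x_F)$. Say that $\pi$ has \emph{type $A$} if $(\mu_i,\nu_i)$ is irreducible for $i\in A$ and $Y_F=X_F$ almost surely. The following proposition contains all that we need from duality. For two points $x,x'$ we write $\Delta x=x'-x$, $\Delta p=p(x')-p(x)$, and so on.

\begin{proposition}\label{est}
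Let $\pi$ be a VMOT of type $A\neq\emptyset$. There are a Borel set $\Gamma$ with $\pi^1(\Gamma)=1$, sets $\Gamma_n\uparrow\Gamma$, a map $p:\Gamma\to\R^d$, and finite sets $\cY(x)\subseteq\{y:y_F=x_F\}$, such that each $x\in\Gamma$ is a convex combination of $\cY(x)$ with positive weights, the map $g=p-\nabla c_1$ is bounded on each $\Gamma_n$, and the following holds for $x,x'\in\Gamma_n$, $y\in\cY(x)$, $y'\in\cY(x')$.
\begin{enumerate}[label={\rm(\alph*)}]
\item If $|\Delta x_F|\le1/n$, then $\Delta p_A\cdot\Delta x_A\ge\Delta p_F\cdot\Delta x_F-2n|\Delta x_F|^2$.
\item If $k\in[d]$ and $|\Delta x_k|\le1/n$, then $\Delta g_k\,\Delta x_k\le2n(\Delta x_k)^2$.
\item If $x_F\le x_F'$, then $\sum_{k\in A}\Delta p_k\,(y_k-y_k')^+\le0$.
\item If $y\le y'$, $k\in A$ and $y_k=y_k'$, then $\Delta p_k\le0$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: a dual solution.} Let $Z$ be a standard Gaussian vector in $\R^F$, independent of $(X,Y)$, and put $\tilde Y=(Y_A,X_F+Z)$. All marginal pairs of $(X,\tilde Y)$ are irreducible. Its law is optimal for $C(x,y)=c_1(x)+c_2(y_A,x_F)$, because resetting $y_F$ to $x_F$ turns any competitor into an element of ${\rm VMT}(\vec\mu)$ with the same value. Apply Theorem \ref{dual}. By Fubini's theorem, for Lebesgue-a.e.\ $z\in\R^F$ equality holds almost surely at $(X,(Y_A,X_F+z))$, with all terms finite. Choose $z$ so that this is true for both $z$ and $-z$, and average the two inequalities. The terms containing $h_F$ cancel. For $i\in F$, absorb $-\frac12(\psi_i(x_i+z_i)+\psi_i(x_i-z_i))$ into $\varphi_i(x_i)$, and write $h$ for $h_A$. With
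\[
\Phi(x)=c_1(x)+\sum_{i\in[d]}\varphi_i(x_i),\qquad\beta(y)=\sum_{i\in A}\psi_i(y_i)-c_2(y),
\]
we obtain
\begin{equation}\label{d1}
\Phi(x)+h(x)\cdot(y_A-x_A)\le\beta(y)\qquad\text{whenever }y_F=x_F,
\end{equation}
with equality of finite values $\pi$-almost surely. The function $\beta$ is submodular.

\emph{Step 2: regularization.} For $i\in A$, choose increasing compact intervals $K_{r,i}$, $r\in\mathbb N$, with endpoints in $\{\psi_i<\infty\}$, whose interiors exhaust the interior of the convex hull of the support of $\nu_i$. This is possible, and this open interval has full measure, because $\nu_i$ is atomless. For $i\in F$ let $K_{r,i}=[-r,r]$. Put $K_r=\prod_iK_{r,i}=K_{r,A}\times K_{r,F}$. On $K_{r,A}$ define
\[
G_r(y_A)=\sup\big\{\Phi(x)+h(x)\cdot(y_A-x_A)+c_2(y_A,x_F):\ x\in\R^d,\ x_F\in K_{r,F}\big\}.
\]
We consider only $r$ so large that $G_r>-\infty$. For some $\lambda$, the function $G_r+\lambda|\cdot|^2$ is convex. By \eqref{d1}, $G_r\le\sum_{i\in A}\psi_i$. Thus $G_r$ is finite at the corners of $K_{r,A}$, and hence everywhere on it.

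Replace the functions $\psi_i$, $i\in A$, one after another by
\[
s\mapsto\sup\Big\{G_r(y_A)-\sum_{k\in A\setminus\{i\}}\psi_k(y_k):\ y_A\in K_{r,A},\ y_i=s\Big\},\qquad s\in K_{r,i},
\]
using the current $\psi_k$ each time. Each replacement preserves $G_r\le\sum\psi_i$ and does not increase $\psi_i$. The new function is semiconvex, greater than $-\infty$, and finite at the endpoints, so it is real valued. Call the resulting functions $\psi_{r,i}$, and put $\beta_r=\sum_{i\in A}\psi_{r,i}-c_2$. This function is submodular on $K_r$, and
\begin{equation}\label{d2}
\Phi(x)+h(x)\cdot(y_A-x_A)\le\beta_r(y)\le\beta(y)\qquad\text{for }y\in K_r,\ y_F=x_F .
\end{equation}

\emph{Step 3: quadratic upper bounds.} Call $(x,y)$ \emph{good} if $y_F=x_F$, \eqref{d1} is an equality of finite values, and for all large $r$ the point $y$ is interior to $K_r$ and each $\psi_{r,i}$ has a second order Taylor expansion at $y_i$. A semiconvex function has such an expansion Lebesgue-a.e., and the $\nu_i$ are absolutely continuous. So $\pi$-almost every pair is good.

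For each $y$ fix $s(y)\in\R^d$ with $c_2(y+\xi)\ge c_2(y)+s(y)\cdot\xi-O(|\xi|^2)$ as $\xi\to0$. If $(x,y)$ is good and $r$ is large, then $\beta_r(y)=\beta(y)$, and $\beta_r$ has a quadratic upper expansion at $y$. By \eqref{d2}, the $A$-part of its linear term must be $h(x)$. That is,
\begin{equation}\label{d3}
\beta_r(y+\xi)\le\beta(y)+h(x)\cdot\xi_A-s_F(y)\cdot\xi_F+O(|\xi|^2).
\end{equation}

The mean of a probability measure on $\R^d$ belongs to the convex hull of any set of full measure. Hence every $x$ in a Borel set $\Gamma$ of full measure is a finite convex combination $x=\sum_m\lambda_my^m$, with $\lambda_m>0$ and all $(x,y^m)$ good. Put
\[
\cY(x)=\{y^m\},\qquad p(x)=\Big(h(x),\,-\sum_m\lambda_ms_F(y^m)\Big).
\]
Let $\xi$ be small, and let $x'\in\R^d$ be any point with $x'_F=x_F+\xi_F$. Apply \eqref{d2} to $(x',y^m+\xi)$, use \eqref{d3}, and average over $m$. Since $\sum_m\lambda_m\beta(y^m)=\Phi(x)$, we get for all large $n$, depending only on $x$,
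\begin{equation}\label{d4}
\Phi(x')+h(x')\cdot(x_A+\xi_A-x'_A)\le\Phi(x)+p(x)\cdot\xi+n|\xi|^2\qquad(|\xi|\le1/n,\ x_F'=x_F+\xi_F).
\end{equation}
Take $\xi=\tau e_k$ and $x'=x+\xi$, and recall that $c_1$ is $C^2$. After increasing $n$,
\begin{equation}\label{d5}
\varphi_k(x_k+\tau)\le\varphi_k(x_k)+g_k(x)\tau+n\tau^2\qquad(|\tau|\le1/n,\ k\in[d]).
\end{equation}
Let $\Gamma_n$ be the set of $x\in\Gamma$ satisfying \eqref{d4}, \eqref{d5} and $|g(x)|\le n$. Measurability of $p$ and $\Gamma_n$ will not be needed.

\emph{Step 4: the four estimates.} For (a), use \eqref{d4} with $\xi=(0,\Delta x_F)$, exchange $x$ and $x'$, and add. For (b), do the same with \eqref{d5} and $\tau=\Delta x_k$.

For (c), put $w=(y_A-y_A')^+$. The $F$-parts of $y\wedge y'$ and $y\vee y'$ are $x_F$ and $x_F'$, so \eqref{d1} gives
\[
\beta(y\wedge y')\ge\beta(y)-h(x)\cdot w,\qquad\beta(y\vee y')\ge\beta(y')+h(x')\cdot w .
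\]
Add these and use the submodularity of $\beta$.

For (d), take $r$ large and $\tau>0$ small. By \eqref{d2}, the submodularity of $\beta_r$, and \eqref{d3},
\[
p_k(x')\tau\le\beta_r(y'+\tau e_k)-\beta_r(y')\le\beta_r(y+\tau e_k)-\beta_r(y)\le p_k(x)\tau+O(\tau^2).\qedhere
\]
\end{proof}

\begin{lemma}\label{diff}
In Proposition \ref{est}, for each $k\in[d]$ there are a countable set $D_k\subseteq\R$ and a Lebesgue null Borel set $L_k\subseteq\R$ such that, for all $n$ and $x\in\Gamma_n$:
\begin{enumerate}
\item if $x_k\notin D_k$, then $\Delta g_k=0$ for all $x'\in\Gamma_n$ with $x_k'=x_k$;
\item if $x_k\notin L_k$, there is $M$ such that $|\Delta g_k|\le M|\Delta x_k|$ for all $x'\in\Gamma_n$ close to $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J$ be an open interval with rational endpoints and length at most $1/n$. By (b), the bounded planar set $\{(x_k,2nx_k-g_k(x)):x\in\Gamma_n,\ x_k\in J\}$ is monotone. So there is a bounded nondecreasing $u$ with $u(x_k-)\le2nx_k-g_k(x)\le u(x_k+)$ for these $x$. Let $D_k$ and $L_k$ collect the points of discontinuity and of nondifferentiability of these countably many functions $u$.
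\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Parts i) and ii).} These follow from Proposition \ref{primal}, since $\int\hat c\,d\pi^1$ attains its maximum on the compact set of VMOTs.

\emph{Part iii).} We first reduce to a fixed type. Let $\kappa_x$ be the law of $Y$ given $X=x$, and let $A(x)$ be the set of coordinates that are not deterministic under $\kappa_x$. For $i\in A(x)$ there is a bounded open interval $J_i\ni x_i$ with rational endpoints such that $\kappa_x$ charges both $\{y_i<\inf J_i\}$ and $\{y_i>\sup J_i\}$. So, up to a null set, $\R^d$ splits into countably many Borel sets $E$, on each of which $A=A(x)$ and $(J_i)_{i\in A}$ can be taken constant.

If $\pi^1(E)>0$, the law $\pi_E=\pi(\,\cdot\mid X\in E)$ is a VMOT for its own marginals. Indeed, a better competitor $\pi'$ would make $\pi+\pi^1(E)(\pi'-\pi_E)$ better than $\pi$. These marginals satisfy (H) and (R), and $\pi_E$ has type $A$ by Lemma \ref{irr}. We may therefore assume that $\pi$ has type $A$.

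Recall that a set whose differences avoid a nonempty open cone lies in a Lipschitz hypersurface. Indeed, the differences also avoid the opposite cone, so the set is a Lipschitz graph over part of the hyperplane orthogonal to a direction in the cone, and the graph can be extended.

If $A\subseteq\{j\}$ for some $j$, the last assertion of Proposition \ref{primal} gives a set of full measure whose differences avoid the cone $\{\xi:\xi_j>0,\ \xi_k<0\text{ for }k\ne j\}$, and we are done.

Let $|A|\ge2$, fix $j\in A$, and apply Proposition \ref{est}. For $k\in F$ the measure $\mu_k=\nu_k$ is absolutely continuous, so we may discard all $x$ with $x_k\in L_k$. Put
\[
\mathcal C_\varepsilon=\big\{\xi:\ 0<\xi_j<\varepsilon,\quad-\varepsilon\xi_j<\xi_k<0\ \text{ for }k\in A\setminus\{j\},\quad0<\xi_k<\varepsilon\xi_j\ \text{ for }k\in F\big\}.
\]
We claim that for each $x\in\Gamma_n$ and all small $\varepsilon$, no $x'\in\Gamma_n$ has $\Delta x\in\mathcal C_\varepsilon$.

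Suppose that $x'$ does. Put $\tau=\Delta x_j$ and $3\eta=\min_{k\ne j}\partial_j\partial_kc_1(x)>0$. If $\varepsilon$ is small, depending only on $x$ and $n$, then for all $k\ne j$
\[
\Delta(\partial_kc_1)\ge2\eta\tau\qquad\text{and}\qquad\Delta g_k\ge-\eta\tau .
\]
For $k\in A$ the second bound follows from (b), which gives $\Delta g_k\ge-2n|\Delta x_k|$ because $\Delta x_k<0$. For $k\in F$ it follows from Lemma \ref{diff} ii). Thus $\Delta p_k\ge\eta\tau$ for $k\ne j$. If also $2n\varepsilon\le\eta$, then (a) yields
\[
\tau\,\Delta p_j\ge\sum_{k\in A\setminus\{j\}}\Delta p_k|\Delta x_k|+\sum_{k\in F}(\Delta p_k-2n\Delta x_k)\Delta x_k>0 .
\]
So all coordinates of $\Delta p$ are positive. By (c), $y_A\le y_A'$ for all $y\in\cY(x)$ and $y'\in\cY(x')$. Averaging gives $x_A\le x_A'$. This contradicts $\Delta x_k<0$ for $k\in A\setminus\{j\}$, and proves the claim.

Now split $\Gamma_n$ according to a rational $\varepsilon$ for which the claim holds, and split each part into countably many sets of diameter less than $\varepsilon$. The differences of each of these sets avoid the open cone generated by $\mathcal C_\varepsilon$. This proves iii).

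\emph{Part iv).} Now $\pi$ has type $[d]$. Apply Proposition \ref{est}. Since the $\mu_k$ are atomless, we may remove from $\Gamma$ all $x$ with $x_k\in D_k$ for some $k$. Suppose that $x,x'\in\Gamma$ satisfy $x_j<x_j'$ and $x_k=x_k'$ for all $k\ne j$. Both points lie in some $\Gamma_n$. By Lemma \ref{diff} i) and (R),
\begin{equation}\label{pos}
\Delta p_k=\Delta(\partial_kc_1)>0\qquad(k\ne j),
\end{equation}
and $\Delta p_j\ge0$ by (a). Hence (c) gives $y_k\le y_k'$ for all $k\ne j$, $y\in\cY(x)$ and $y'\in\cY(x')$. The two sets have positively weighted averages with the same $k$-th coordinate, so in fact $y_k=y_k'=x_k$. Choose $y,y'$ with $y_j\le x_j<x_j'\le y_j'$. Then $y\le y'$, and (d) contradicts \eqref{pos}.

Thus the projection that deletes the $j$-th coordinate is injective on the Borel set $\Gamma$. By the Lusin--Souslin theorem its image and its inverse are Borel, which gives $T_j$.
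\end{proof}

\section{Counterexamples and Extremal Examples}\label{sec:ex}

Let $d\ge3$ and define on $\R^d$
\[
\sigma(x)=\sum_{i<d}x_i,\qquad S(x)=\sigma(x)+x_d,\qquad\ell(x)=\sigma(x)-x_d,\qquad m(x)=\sigma(x)+\arsinh x_1-6x_d .
\]
Call a pair $(X,Y)$ of bounded random vectors a \emph{regular step} if $\E[Y\mid X]=X$ and, for each $i$, the law of $Y_i$ is absolutely continuous and $(\Law X_i,\Law Y_i)$ is irreducible.

We enlarge the probability space freely and use two elementary facts. A bounded random variable can be written as a nondecreasing function of a uniform variable $U$ on $(0,1)$. If the difference quotients of a monotone function $f$ are bounded away from zero, then $f(U)$ has a density.

\subsection{Two Martingale Steps}

\begin{lemma}\label{chain}
For every bounded $X$ there is a regular step $(X,Y)$ such that $\ell(Y)=\ell(X)$ and $\Law(Y)$ is monotone.
\end{lemma}

\begin{proof}
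Choose $e>0$ with $\ell(e)=1$. The hyperplane $\ker\ell$ meets the open positive orthant, so it has a basis of positive vectors. Their partial sums form a basis $0<w^1<\dots<w^{d-1}$. Write $\ell(X)=Q(U)$ with $Q$ bounded and nondecreasing, and put $\zeta(u)=Q(u)e+uw^1$. Then $X-\zeta(U)=\sum_k\xi_kw^k$ with bounded coefficients $\xi_k$. Given $(X,U)$, let
\[
Y=\zeta(U)\pm Rw^k\quad\text{with probability}\quad\frac1{2(d-1)}\pm\frac{\xi_k}{2R},\qquad k\in[d-1].
\]
For large $R$ these probabilities are positive. Clearly $\E[Y\mid X,U]=X$ and $\ell(Y)=\ell(X)$. The range of $\zeta$ is bounded and monotone, and the vectors $\pm w^k$ are strictly ordered. So $\Law(Y)$ is monotone for large $R$. Each $\zeta_i(U)$ has a density, and hence so does $Y_i$. Irreducibility follows for large $R$ from Lemma \ref{irr}.
\end{proof}

\begin{lemma}\label{curved}
For every bounded $X$ there is a regular step $(X,Y)$ such that $S(Y)=S(X)$, $m(Y)=0$, and $\Law(Y_1,Y_d)$ is monotone.
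\end{lemma}

\begin{proof}
Write $S(X)=Q(U)$ with $Q$ bounded and nondecreasing. Let $W$ take values in $\{\pm R,\pm2R\}$, with a conditional law given $(X,U)$ to be chosen. Let $\xi_i$, $3\le i<d$, be uniform on $[-1,1]$, independent of each other and of $(X,U,W)$. Put
\begin{align*}
Y_d&=Q(U)+U+W,&Y_1&=\sinh\big(6Q(U)+7U+7W\big),\\
Y_i&=X_i+R\xi_i\quad(3\le i<d),&Y_2&=Q(U)-\textstyle\sum_{i\ne2}Y_i .
\end{align*}
Then $S(Y)=S(X)$ and $\sigma(Y)=-U-W$, which gives $m(Y)=0$.

The variable $V=6Q(U)+7U$ is bounded. Rescale the plane by $(y_d,y_1)\mapsto(y_d/R,\,2e^{-14R}y_1)$ and let $R\to\infty$. Uniformly in $(X,U)$, the point $(X_d,X_1)$ tends to the origin, and the four possible values of $(Y_d,Y_1)$ tend to
\[
(2,e^V),\qquad(1,0),\qquad(-1,0),\qquad(-2,-e^{-V}).
\]
The convex hull of these points contains a fixed disc about the origin. So for large $R$ we can measurably choose four positive conditional probabilities for $W$ such that $(Y_d,Y_1)$ has conditional mean $(X_d,X_1)$. Then $\E[Y\mid X,U]=X$.

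For each value of $W$, both $Y_1$ and $Y_d$ increase with $U$, with difference quotients at least $1$. So they have densities, and $\Law(Y_1,Y_d)$ is monotone for large $R$. If $d=3$, then $Y_2=-U-W-Y_1$ has a density for the same reason. If $d\ge4$, the variables $\xi_i$ give densities to $Y_2,\dots,Y_{d-1}$. Finally, $Y_2=-Y_1+O(R)$, while $Y_1$ takes values of order $\pm e^{14R}$. Hence Lemma \ref{irr} applies to every coordinate for large $R$.
\end{proof}

To force uniqueness of $\pi^1$ we use sets of full dimension with unique sums, of the kind constructed by Mattila and by Keleti; see \cite{Keleti}. Appendix \ref{app:digits} gives a short proof of the version we need.

\begin{lemma}\label{digits}
For every $n\ge1$ there are compactly supported atomless probability measures $\rho_1,\dots,\rho_n$ on $\R$ such that $\dim(\rho_1\otimes\dots\otimes\rho_n)=n$ and $x\mapsto x_1+\dots+x_n$ is injective on the product of their supports.
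\end{lemma}

In the next two subsections, $X_t$ again denotes the vector of prices at period $t$.

\subsection{Two Periods: The Dimension $d-1$ Is Attained}

\begin{proof}[Proof of Theorem \ref{sharp} for $N=2$]
Take $c_1=S^2$ and $c_2=3S^2-2\ell^2$. Their mixed derivatives are at least $2$. The identity $S^2=2\ell^2-(\sigma-3x_d)^2+8x_d^2$ shows that, for every bounded martingale,
\begin{equation}\label{v2}
\E[c]=3\,\E[S(X_2)^2]+8\,\E[X_{1,d}^2]-\E[(\sigma(X_1)-3X_{1,d})^2]-2\,\E[\ell(X_2-X_1)^2].
\end{equation}
Let $X_1\sim\gamma$ and obtain $X_2$ from Lemma \ref{chain}. Among all martingales with these marginals, this one maximizes the first term by Theorem \ref{classical}. The second term is fixed, and the last two vanish. So it is a VMOT, which proves i).

For ii), let $\gamma$ be the measure on $\cH$ whose first $d-1$ coordinates have the product law of Lemma \ref{digits}. It has dimension $d-1$ and atomless marginals. By \eqref{v2}, every optimal martingale $X'$ satisfies $\sigma(X_1')=3X'_{1,d}$, so the marginals determine the law of $\sigma(X_1')$. By the injectivity in Lemma \ref{digits}, they determine the law of $X_1'$.
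\end{proof}

\subsection{Three or More Periods: No Dimension Reduction}

\begin{proof}[Proof of Theorem \ref{sharp} for $N\ge3$]
Take
\[
c_1=S^2,\qquad c_2=4\ell^2-m^2-S^2,\qquad c_3=5S^2-4\ell^2,\qquad c_t=S^2\quad(t\ge4).
\]
The function $m$ is a sum of functions of one variable, with $1\le\partial_1m\le2$, $\partial_im=1$ for $1<i<d$, and $\partial_dm=-6$. Hence
\[
\tfrac12\partial_i\partial_jc_2\ge4-2-1=1\quad(i<j<d),\qquad\tfrac12\partial_i\partial_dc_2\ge-4+6-1=1\quad(i<d).
\]
The bounds for the other $c_t$ are immediate. For every bounded martingale,
\begin{equation}\label{v3}
\begin{split}
\E[c]={}&5\,\E[S(X_3)^2]+\sum_{t\ge4}\E[S(X_t)^2]\\
&-\E[S(X_2-X_1)^2]-\E[m(X_2)^2]-4\,\E[\ell(X_3-X_2)^2].
\end{split}
\end{equation}
Let $X$ be the Markov martingale with $X_1\sim\gamma$ whose first step is given by Lemma \ref{curved} and whose later steps are given by Lemma \ref{chain}. Among all martingales with these marginals, it maximizes each term in the first line of \eqref{v3}, by Theorem \ref{classical}. The terms in the second line vanish. So it is a VMOT, which proves i).

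For ii), let $\gamma$ be the product measure of Lemma \ref{digits} with $n=d$, and let $X'$ be any optimal martingale. By \eqref{v3} and Theorem \ref{classical},
\[
S(X_1')=S(X_2'),\qquad m(X_2')=0,\qquad\ell(X_2')=\ell(X_3'),\qquad\Law(X_3')=\Law(X_3).
\]
In particular, $\ell(X_2')$ has the same law as $\ell(X_2)$. On the set $\{m=0\}$ we have
\[
\ell(x)=5x_d-\arsinh x_1,\qquad S(x)=7x_d-\arsinh x_1 .
\]
Taking second moments in the first identity gives $\E[X_{2,d}'\arsinh X_{2,1}']=\E[X_{2,d}\arsinh X_{2,1}]$. The law of $(X_{2,1},X_{2,d})$ is monotone, so by the uniqueness in Theorem \ref{classical} it is also the law of $(X'_{2,1},X'_{2,d})$. The second identity now shows that $S(X_1')=S(X_2')$ has the same law as $S(X_2)=S(X_1)$. Since $S$ is injective on the product of the supports of the $\mu_{1,i}$, we conclude that $\Law(X_1')=\gamma$.
\end{proof}

\appendix

\section{Proof of Proposition \ref{box}}\label{app:box}

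We use the box argument of Erd\H{o}s \cite{Erdos}. Let $\rho$ be a product of atomless probability measures, let $\rho(E)>0$, and let $Z^0,Z^1$ be independent with law $\rho$. Applying the Cauchy--Schwarz inequality once for each coordinate gives
\[
\mathbb P\big((Z_1^{\epsilon_1},\dots,Z_d^{\epsilon_d})\in E\text{ for all }\epsilon\in\{0,1\}^d\big)\ge\rho(E)^{2^d}>0 .
\]
Almost surely $Z_i^0\ne Z_i^1$ for all $i$. So $E$ contains all vertices of a nondegenerate box, and hence an antiprism. For Lebesgue measure, take $\rho$ standard Gaussian.\qed

\section{Proof of Lemma \ref{digits}}\label{app:digits}

Put $M=n+1$ and $Z_i=\sum_{k\ge1}\epsilon_{i,k}M^{-k}$, with digits in $\{0,\dots,M-1\}$ chosen as follows. For $i\in[n]$ and $l\ge1$ let $k(i,l)=((l-1)n+i+1)^2$. These are distinct squares, and $k(i,l)>l$. At $k=k(i,l)$ impose
\[
\epsilon_{i,k}=\epsilon_{i,l},\qquad\epsilon_{j,k}=0\quad(j\ne i),\qquad\epsilon_{j,k+1}=0\quad(j\in[n]).
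\]
All other digits are independent and uniform. The $Z_i$ are then independent; let $\rho_i$ be their laws. By compactness, every point in the support of $\rho_i$ has an expansion obeying these rules.

Consider $M^k(x_1+\dots+x_n)$ for such points $x_j$ and $k=k(i,l)$. The digits before position $k$ contribute a multiple of $M$. Position $k$ contributes $\epsilon_{i,l}$. The later digits contribute at most $n/M<1$. So the sum determines every digit $\epsilon_{i,l}$, which proves injectivity.

At most $2\sqrt k$ of the first $k$ positions are constrained. Hence every interval of length $M^{-k}$ has $\rho_i$-measure at most $3M^{-k+2\sqrt k}$. So $\rho_i$ is atomless, and by the mass distribution principle $\rho_1\otimes\dots\otimes\rho_n$ vanishes on all sets of Hausdorff dimension less than $n$.\qed

\end{document}
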